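# A short proof of the accuracy bounds for β-statentropy estimators with β ≤ 0, and a correction for β > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timofeev stated that his nearest neighbor estimator of the β-statentropy has mean square error $\mathcal O(n^{-c})$ on any compact metric space, under certain conditions on the measure. For β ≤ 0 we give a short proof under the original hypotheses and with the original exponents, one apparent misprint being corrected. For each β > 0 we show that the statement is false in general and true in doubling spaces.

## Introduction

Consider $n$ independent points with a common distribution μ in a compact metric space. In [Tim06], their $k$th nearest neighbor distances are used to estimate a dimension-like invariant of μ, the β-statentropy. The main result there consists of three theorems: asymptotic unbiasedness, a power bound for the variance, and a power bound for the mean square error.

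The difficult one is the variance bound. Its original proof estimates the joint law of two nearest neighbor distances, separates several cases, and cancels products of means taken at different sample sizes. We need neither the joint law nor any cancellation. Deleting one sample point bounds the variance by a sum of nonnegative terms, one for each pair of points with a common neighbor. For β ≤ 0, each term is controlled by distances measured from just one of the two points.

For β > 0 no proof in the stated generality can exist, because all three theorems are then false. We give counterexamples and corrected statements. The latter cover compact subsets of Euclidean spaces and the sequence spaces used in [Tim06] for Markov measures and symbolic dynamics.

The plan is as follows.

- §1 contains the definitions and the statements.
- §2 reviews earlier work.
- §3 is the complete proof for β ≤ 0.
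- §4 supplies the additions needed for β > 0.
- §5 contains the counterexamples.

## §1. The problem, notation, and the main result

Let $(\Omega,\rho)$ be a compact metric space of diameter at most 1, carrying a Borel probability measure μ. Open balls are written $B(x,r)$. The symbols $\mathsf E$ and $\mathsf D$ stand for mean and variance, and $\mathsf E[X;H]=\mathsf E(X\mathbf 1_H)$. Constants $C$ do not depend on $n$.

### 1.1. The β-statentropy

Put $\gamma(u)=u^\beta$ for $\beta\ne0$ and $\gamma(u)=-\ln u$ for $\beta=0$. For $0<t<1$, let
$$\nu(t,x)=\inf\{r:\mu(B(x,r))\ge t\},\qquad F_\beta(t)=\int_\Omega\gamma(\nu(t,x))\,d\mu(x).$$
The *β-statentropy* is
$$\eta(\beta)=\lim_{t\to0+}\frac{\ln t}{\ln\gamma^{-1}(F_\beta(t))}.$$
Throughout, $\eta=\eta(\beta)$ is assumed to exist as a positive number, and $\alpha=\beta/\eta$.

### 1.2. The estimators

Let $\xi_1,\dots,\xi_n$ be independent with distribution μ, and put $\rho_{il}=\rho(\xi_i,\xi_l)$. Denote by $R_i^{(k)}$ the $k$th smallest of the numbers $\rho_{il}$, $l\ne i$. The integer $k\ge1$ is fixed and $n\to\infty$. Define
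$$r_n^{(k)}=\frac1n\sum_{i=1}^n\gamma(R_i^{(k)}),\qquad \frac1{\zeta_n^{(k)}}=-\frac{\ln\gamma^{-1}(r_n^{(k)})}{\ln n},\tag{1.1}$$
$$\frac1{\eta_n^{(k)}}=\begin{cases}\dfrac k\beta\left(\dfrac{r_n^{(k+1)}}{r_n^{(k)}}-1\right),&\beta\ne0,\\[3mm] k\,(r_n^{(k)}-r_n^{(k+1)}),&\beta=0.\end{cases}\tag{1.2}$$

### 1.3. The conditions

The following are conditions (1.15)–(1.18) of [Tim06]. Here $d,\delta,b>0$ and $r\to0$.
$$\int_\Omega\mu(B(x,r))\,d\mu(x)=\mathcal O(r^d);\tag{1.3}$$
$$\int_\Omega\exp\bigl(-r^{-\delta}\mu(B(x,r))\bigr)\,d\mu(x)=\mathcal O(r^m)\quad\text{for every }m>0;\tag{1.4}$$
$$\eta(2\beta)>0\ \text{ exists, and }\ 2\beta/\eta(2\beta)\ge2\alpha+b-1;\tag{1.5}$$
$$[(k+1)/2]-2+\alpha>0.\tag{1.6}$$
Note that (1.6) gives $k>3-2\alpha$ and $k+\alpha>0$.

The last condition asks for constants $\eta_*>0$, $a>0$ and $A$ such that $F_*(t)=\gamma(e^At^{1/\eta_*})$ satisfies
$$\int_0^1(F_\beta(t)-F_*(t))\,t^k(1-t)^m\,dt=\mathcal O(m^{-k-1-\beta/\eta_*-a}),\qquad m\to\infty.\tag{1.7}$$
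This is [Tim06, (1.20)] with $m=s-k-1$. The finite difference there is the integral for $F_\beta$, and the main term there is the integral for $F_*$.

### 1.4. Unbiasedness and accuracy

**Theorem 1.** *If $\beta\le0$ and $k+\alpha>0$, then $\mathsf E[1/\zeta_n^{(k)}]\to1/\eta$.*

**Theorem 2.** *If $\beta\le0$ and (1.3)–(1.6) hold, then*
$$\mathsf Dr_n^{(k)}=\mathcal O(n^{-c-2\alpha})\quad\text{for every }c<\min\{1,b,d/\delta\}.$$

**Theorem 3.** *If $\beta\le0$ and (1.3)–(1.7) hold, then $\eta_*=\eta$ and*
$$\mathsf E\bigl(1/\eta_n^{(k)}-1/\eta\bigr)^2=\mathcal O(n^{-c})\quad\text{for every }c<\min\{1,b,d/\delta,2a\}.$$

These are Theorems 1–3 of [Tim06], where they are stated for all real β.

**Remark.** Theorem 3 of [Tim06] is printed with $1-b$ in place of $b$. Its proof takes this exponent from Theorem 2, which has $b$, so we regard it as a misprint. Our statement contains the literal one if $b\ge1/2$, and also if $\beta=0$, when (1.5) holds with $b=1$. In the other cases we claim only the corrected exponent.

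The next two theorems describe the situation for positive β. Call Ω *doubling* if, for some $K$ and all $v>0$, each closed ball of radius $2v$ is covered by $K$ sets of diameter at most $v$.

**Theorem 4.** *Let $\beta>0$. Theorem 1 remains true if (1.3) and (1.5) are assumed. Theorems 2 and 3 remain true if Ω is doubling. For arbitrary Ω they hold with $d/\delta$ replaced by $(d+2\beta)/\delta-2\alpha$, which may be negative.*

**Theorem 5.** *For each $\beta>0$, the conclusion of Theorem 1 fails for some $(\Omega,\rho,\mu)$. There is also a triple $(\Omega,\rho,\mu)$ that satisfies (1.3)–(1.7) for every $k\ge3$, although $n^{2\alpha}\mathsf Dr_n^{(k)}\not\to0$ and $\eta_n^{(k)}$ does not tend to η in probability.*

## §2. Earlier work

### 2.1. Variance bounds

Our one nonelementary tool is the Efron–Stein inequality [ES81], in the following form [BLM13, §3.1]. If $Z$ is a square integrable function of independent variables $\xi_1,\dots,\xi_n$, and $Z_j$ is a function of all of them except $\xi_j$, then
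$$\mathsf DZ\le\sum_j\mathsf E(Z-Z_j)^2.\tag{2.1}$$

Applying (2.1) to nearest neighbor sums is standard in Euclidean space [BD15, SP16], where a point is a neighbor of only boundedly many others. On sequence spaces with $\beta=0$ and exponentially small cylinder measures, variance bounds with any $c<1$ were obtained in [KT08, TK12]. The proof in [TK12] counts the affected points scale by scale, and our treatment of doubling spaces does the same.

In a general metric space one point may be a neighbor of all the others, so these counts are unavailable. What we add is the second inequality of Lemma 2 and its use in §3.3. We know of no other proof in the generality of [Tim06].

### 2.2. Failure of concentration

Maurer [Ma22, §§2.3–2.4] showed that a light central point with many well separated points around it destroys concentration of the missing mass, and that doubling excludes this. Our counterexample repeats that configuration at infinitely many scales.

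The step of [Tim06] that breaks down is (4.13), where two points conditioned to be close are integrated against $\mu\times\mu$. Two other steps there need a lower bound for $r_n^{(k)}$: passing from $\ln\mathsf Er_n^{(k)}$ to $\mathsf E\ln r_n^{(k)}$, and bounding $\mathsf E(r_n^{(k)})^{-2}$. The proofs below address both points.

## §3. Properties of the estimators

Lemmas 1 and 2 and formulas (3.3), (3.4), (3.6) hold for every real β. We abbreviate $R_i=R_i^{(k)}$ and $T_i=R_i^{(k+1)}$.

### 3.1. The distance to the $k$th nearest point

Let $U_l$ be the $l$th smallest of $n-1$ independent uniform variables on $(0,1)$, independent of $\xi_1$. Since $\nu(\cdot,x)$ is the quantile function of $\rho(x,\xi_2)$, the pair $(\xi_1,R_1^{(l)})$ has the law of $(\xi_1,\nu(U_l,\xi_1))$. Hence, as in [Tim06], $\mathsf Er_n^{(l)}=\mathsf EF_\beta(U_l)$. The density of $U_l$ is proportional to $t^{l-1}(1-t)^{n-l-1}$, so
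$$\mathsf EU_l^z=\frac{\Gamma(l+z)\Gamma(n)}{\Gamma(l)\Gamma(n+z)}\asymp\Bigl(\frac ln\Bigr)^z,\qquad-\mathsf E\ln U_l=\sum_{i=l}^{n-1}\frac1i.\tag{3.1}$$
For fixed $z>-k$, the two-sided estimate is uniform in $k\le l<n$.

**Lemma 1.** *Let $k+\alpha>0$. Then $\mathsf Er_n^{(k)}=n^{-\alpha+o(1)}$ if $\beta\ne0$, and $\mathsf Er_n^{(k)}\sim\eta^{-1}\ln n$ if $\beta=0$.*

*Proof.* Fix a small $\varepsilon>0$. For $\beta\neq0$, monotonicity of $F_\beta$ and the definition of η give $C^{-1}t^{\alpha+\varepsilon}\le F_\beta(t)\le Ct^{\alpha-\varepsilon}$ on $(0,1)$. Likewise, $|F_0(t)+\eta^{-1}\ln t|\le\varepsilon|\ln t|+C$. Put $t=U_k$ and use (3.1). □

### 3.2. Proof of Theorem 1

For $\beta=0$ this is Lemma 1. For $\beta<0$ we need $\mathsf E\ln r_n^{(k)}\sim-\alpha\ln n$. Jensen's inequality and Lemma 1 give the upper bound.

For the lower bound, put $t=(\ln n)/n$ and $g(x)=\nu(t,x)^\beta$. The closed ball of radius $\nu(t,x)$ about $x$ has measure at least $t$, and $\nu(t,\cdot)\le2\nu(t,x)$ on it. Thus $g\le2^{-\beta}F_\beta(t)/t$, and $n^{-1}\sum g(\xi_i)$ has mean $F_\beta(t)$ and variance $\mathcal O(F_\beta(t)^2/\ln n)$.

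The terms with $R_i>\nu(t,\xi_i)$ contribute $F_\beta(t)\mathsf P\{U_k>t\}\le kF_\beta(t)/\ln n$ to this mean. All other terms satisfy $g(\xi_i)\le R_i^\beta$. Hence $r_n^{(k)}\ge F_\beta(t)/2=n^{-\alpha+o(1)}$ with probability tending to 1. Since always $r_n^{(k)}\ge1$, the lower bound follows. □

### 3.3. Proof of Theorem 2

Let $N_i$ consist of $i$ and the indices of the $k$ points nearest to $\xi_i$, with ties broken by index. Put
$$Y_i=\max\{\gamma(R_i),\gamma(T_i)\},\qquad H_{il}=\{\rho_{il}\le R_i+R_l\}.$$

**Lemma 2.** *Under (1.3), (1.5) and (1.6),*
$$n^2\,\mathsf Dr_n^{(k)}\le\mathsf E\sum_j\Bigl(\sum_{i:\,j\in N_i}Y_i\Bigr)^2\le(k+1)(1+\ln n)\sum_{i,l}\mathsf E\bigl[\min\{Y_i,Y_l\}^2;H_{il}\bigr].\tag{3.2}$$

*Proof.* The sum $Z=\sum\gamma(R_i)$ is square integrable, by (1.3) if $\beta=0$ and by Lemma 1 for $2\beta$ otherwise. Let $Z_j$ be the same sum for the sample with $\xi_j$ deleted. The $i$th term changes only if $j\in N_i$, and then it either disappears or becomes $\gamma(T_i)$. So (2.1) gives the first inequality.

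For $y_1\ge\dots\ge y_m\ge0$ with $m\le n$, the Cauchy–Schwarz inequality yields
$$\Bigl(\sum_iy_i\Bigr)^2\le\Bigl(\sum_i\frac1i\Bigr)\sum_iiy_i^2\le(1+\ln n)\sum_{i,l}\min\{y_i,y_l\}^2.$$
Apply this for each $j$. A pair $(i,l)$ occurs $|N_i\cap N_l|\le k+1$ times, and it can occur only on $H_{il}$, by the triangle inequality. □

Next we show that $H_{12}$ is rare. Choose $k+1$ disjoint groups of $q=[(n-1)/(k+1)]$ points among $\xi_2,\dots,\xi_n$, and put $u=q^{-1/\delta}$. If $T_1\ge u$, some group misses $B(\xi_1,u)$. By (1.4) and (1.3), for every $m$,
$$\mathsf P\{T_1\ge u\}\le(k+1)\int_\Omega e^{-q\mu(B(x,u))}d\mu(x)=\mathcal O(n^{-m}),\tag{3.3}$$
$$\mathsf P(H_{12})\le\mathsf P\{\rho_{12}<2u\}+2\mathsf P\{T_1\ge u\}=\mathcal O(n^{-d/\delta}).\tag{3.4}$$
For $\beta<0$, (3.3) gives $\mathsf ER_1^\beta\ge u^\beta/2$ for large $n$. By Lemma 1, therefore, $\alpha\le\beta/\delta$ whenever $\beta\le0$.

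Now let $\beta\le0$, so that γ decreases, and put $X_{il}=\max\{R_i,\rho_{il}\}$. On $H_{il}$ we have
$$\min\{Y_i,Y_l\}=\gamma(\max\{R_i,R_l\})\le\gamma(X_{il}/2).$$
This bound has the same value for $l=i$ as for the index $l$ of the point nearest to $\xi_i$, and $H_{il}$ holds for both. So the diagonal terms cost only a factor of 2, and (3.2) becomes
$$\mathsf Dr_n^{(k)}\le C\ln n\cdot Q,\qquad Q=\mathsf E\bigl[\gamma(X_{12}/2)^2;H_{12}\bigr].\tag{3.5}$$
Fix $0<c<\min\{1,b,d/\delta\}$. Since this range is open, the logarithm is harmless, and it suffices to prove $Q=\mathcal O(n^{-c-2\alpha})$.

*The case $2|\beta|<d$.* For $2|\beta|/d<\theta<1$, condition (1.3) gives $\mathsf E\gamma(\rho_{12}/2)^{2/\theta}<\infty$. As $X_{12}\ge\rho_{12}$, Hölder's inequality and (3.4) yield $Q=\mathcal O(n^{-(1-\theta)d/\delta})$. When θ decreases to $2|\beta|/d$,
$$(1-\theta)d/\delta\to(d+2\beta)/\delta\ge d/\delta+2\alpha>c+2\alpha.$$

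*The case $2|\beta|\ge d$.* Put $\lambda=1-c-2\alpha$. Then $\lambda>1$, because $c<d/\delta\le-2\beta/\delta\le-2\alpha$. Also $\lambda<k$ by (1.6), and $F_{2\beta}(t)\le Ct^{-\lambda}$ by (1.5). Arranged in increasing order, the numbers $X_{12},\dots,X_{1n}$ are $R_1^{(k)}$ repeated $k$ times, followed by $R_1^{(k+1)},\dots,R_1^{(n-1)}$. By symmetry and (3.1),
$$Q\le C\,\mathsf EX_{12}^{2\beta}\le\frac Cn\sum_{l=k}^{n-1}\mathsf EF_{2\beta}(U_l)\le\frac Cn\sum_{l\ge k}\Bigl(\frac nl\Bigr)^\lambda=\mathcal O(n^{-c-2\alpha}).\qquad\square$$

### 3.4. Proof of Theorem 3

We claim that $\eta_*=\eta$ and
$$\mathsf Er_n^{(l)}=\mathsf EF_*(U_l)+\mathcal O(n^{-\beta/\eta_*-a}),\qquad l=k,\ k+1.\tag{3.6}$$
For $l=k+1$ this is (1.7) with $m=n-k-2$, after normalization. Comparing (3.1) with Lemma 1 then gives $\eta_*=\eta$. Now $(F_\beta-F_*)t^{k-1}$ is integrable, since $k+\alpha>0$. We may therefore sum (1.7) over $m\ge M=n-k-1$, using $\sum_{m\ge M}(1-t)^m=(1-t)^M/t$. This gives (3.6) for $l=k$.

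Let $\beta=0$. By (3.1) and (3.6), the mean of $1/\eta_n^{(k)}$ is $1/\eta+\mathcal O(n^{-a})$. Its variance is $\mathcal O(n^{-c})$ by Theorem 2 for $k$ and $k+1$, and we are done.

For $\beta\ne0$, write
$$\frac1{\eta_n^{(k)}}-\frac1\eta=\frac{L}{\beta r_n^{(k)}},\qquad L=kr_n^{(k+1)}-(k+\alpha)r_n^{(k)}.\tag{3.7}$$
By (3.1), $k\,\mathsf EU_{k+1}^\alpha=(k+\alpha)\mathsf EU_k^\alpha$. Thus $\mathsf EL=\mathcal O(n^{-\alpha-a})$, and the variance bound gives
$$\mathsf EL^2=\mathcal O(n^{-c-2\alpha}).\tag{3.8}$$
Moreover, $\mathsf Er_n^{(k)}\asymp n^{-\alpha}$ by (3.6). So the event $r_n^{(k)}\ge\frac12\mathsf Er_n^{(k)}$ contributes $\mathcal O(n^{-c})$ to the mean square of (3.7). Its complement has probability $\mathcal O(n^{-c})$ by Chebyshev's inequality. For $\beta<0$ the quantity (3.7) is bounded, since $0<r_n^{(k+1)}\le r_n^{(k)}$. This finishes the proof. □

## §4. Positive β

Here (3.7) is unbounded, so we first show that $r_n^{(k)}$ is rarely small.

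**Lemma 3.** *If $\beta>0$ and (1.3), (1.5) hold, then for every $\varepsilon>0$,*
$$\mathsf E\bigl[(r_n^{(k)})^{-2};\ r_n^{(k)}<n^{-\alpha-\varepsilon}\bigr]=\mathcal O(1/n).$$

*Proof.* Fix a Borel set $V$, a number $w>0$ and an integer $m\ge1$. Let $n_V$ count the sample points in $V$, and put $\pi=\mathsf P\{\xi_1\in V,\ \rho_{12}<2w\}$. Call a pair of sample points *close* if their distance is below $2w$ and at least one lies in $V$. The probability that there are $m$ disjoint close pairs is at most $(n^2\pi)^m/m!$.

If there are not, set aside a maximal family of disjoint close pairs; it has fewer than $2m$ points. No remaining pair is close, so each point set aside is at distance below $w$ from at most one remaining point of $V$. Hence all but at most $4m$ of the sample points in $V$ have $R_i\ge w$, and
$$\mathsf P\{r_n^{(k)}<mw^\beta/n\}\le\mathsf P\{n_V<5m\}+(en^2\pi/m)^m.\tag{4.1}$$

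First take $V=\Omega$ and a fixed $m>4\beta/d$. For $n\ge5m$ and all $w$, the right side is at most $Cn^{2m}w^{dm}$. Hence $\mathsf E(r_n^{(k)})^{-4}=\mathcal O(n^C)$.

Next put $t=1/(200n)$ and $g=\nu(t,\cdot)^\beta$. With respect to μ we have $\mathsf Eg=n^{-\alpha+o(1)}$ and $\mathsf Eg^2\le n^{1-b-2\alpha+o(1)}$. Values of $g$ between $\mathsf Eg/4$ and $4\mathsf Eg^2/\mathsf Eg$ account for at least half of $\mathsf Eg$. Splitting this range into $\mathcal O(\ln n)$ dyadic intervals, we find $v\le4\mathsf Eg^2/\mathsf Eg$ such that $p=\mu\{g\ge v\}$ satisfies
$$pv\ge n^{-\alpha-o(1)},\qquad\text{and hence}\qquad np\ge n^{b-o(1)}.$$
Use (4.1) with $V=\{g\ge v\}$, $(2w)^\beta=v$ and $m=[np/10]$. Here $\pi\le pt$, and Chernoff's bound gives $\mathsf P\{n_V<np/2\}\le e^{-np/8}$. For large $n$, therefore,
$$\mathsf P\{r_n^{(k)}<n^{-\alpha-\varepsilon}\}\le e^{-np/8}+(e/10)^m.$$
This decays faster than any power of $n$. The Cauchy–Schwarz inequality completes the proof. □

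*Proof of Theorem 4.* Jensen's inequality and Lemmas 1 and 3 give $\mathsf E\ln(1/r_n^{(k)})\sim\alpha\ln n$. This is the conclusion of Theorem 1.

For the variance, note that $Y_i=T_i^\beta$, and $n^{-1}\mathsf EY_1^2\le n^{-b-2\alpha+o(1)}$ by Lemma 1 and (1.5). In an arbitrary space, (3.2)–(3.4) give
$$\mathsf Dr_n^{(k)}\le C\ln n\,\bigl(n^{-1}\mathsf EY_1^2+u^{2\beta}\mathsf P(H_{12})+\mathsf P\{T_1\ge u\}\bigr)\le n^{o(1)}\bigl(n^{-b-2\alpha}+n^{-(d+2\beta)/\delta}\bigr).$$

Let Ω be doubling, and fix $j$ and $v>0$. The points $\xi_i$ with $j\in N_i$ and $v<T_i\le2v$ lie within distance $2v$ of $\xi_j$. A set of diameter at most $v$ holds at most $k+1$ of them, so there are at most $K(k+1)$ in all. Summing a geometric series, we get
$$\sum_{i:\,j\in N_i}Y_i\le C\max_{i:\,j\in N_i}Y_i.$$
Since $|N_i|=k+1$, the first inequality in (3.2) gives $\mathsf Dr_n^{(k)}\le Cn^{-1}\mathsf EY_1^2$, as required.

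In both cases (3.6)–(3.8) follow as before. By Lemma 3 and the boundedness of $L$, the mean square of (3.7) is $\mathcal O(n^{-c+2\varepsilon}+n^{-1})$ for every $\varepsilon>0$. □

## §5. Counterexamples

We prove Theorem 5. For its first assertion, take an atom of mass 1/2 and a separate circle with uniform mass 1/2. Then $\eta=1$. For every $n$, however, $r_n^{(k)}=0$ with positive probability, so $\mathsf E[1/\zeta_n^{(k)}]=+\infty$.

### 5.1. The space

Put $\alpha=\beta/2$; we shall see that $\eta=2$. Fix an integer $N\ge2$ with $N\alpha>1$, and a small $\varepsilon>0$. For $j\ge2$, define
$$p_j=2^{-j},\qquad h_j=p_j^N,\qquad s_j=(\varepsilon h_j^\alpha/p_j)^{1/\beta}.$$
The numbers $s_j$ decrease geometrically.

The *star* $S_j$ has mass $p_j$ and consists of $p_j/h_j$ pieces, each with uniform mass $h_j$. One piece, the *hub*, is $[0,1]$ with metric $s_j|y-y'|$. The others, the *leaves*, are circles with arc metric of diameter $s_j$. Points of different leaves are at distance $2s_j$. The hub point $y$ is at distance $s_j(1+y)$ from every leaf point. Distances between pieces lie in $[s_j,2s_j]$ and are 1-Lipschitz on each piece, so this is a metric.

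Add a single point $S_\infty$ of mass zero, and put $S_j$ at distance $2s_j$ from $S_l$ for $j<l\le\infty$.

For $q=1,2$, let $\alpha_q=q\alpha-(q-1)/N$. Then $0<\alpha_q<q\beta$ and $p_js_j^{q\beta}=\varepsilon^qh_j^{\alpha_q}$. Summing geometric series gives
$$G_q(t):=\sum_jp_j\bigl(s_j\min\{t/h_j,2\}\bigr)^{q\beta}\asymp\varepsilon^qt^{\alpha_q},\qquad0<t<1.\tag{5.1}$$

The remaining mass 1/2 will cancel the oscillation of $G_1$. Put $\omega(t)=(t^\alpha-2G_1(t))^{1/\beta}$. Since $0\le tG_1'\le\beta G_1$ away from the corners of $G_1$, we have $t\omega'/\omega=1/2+\mathcal O(\varepsilon)$. Thus ω increases and $\omega(t)/t$ decreases, so ω is subadditive.

Take a circle whose arc metric σ has diameter 1/2. Give it uniform mass 1/2 and the metric $\omega(\sigma)$, and place it at distance 1 from everything else. For small ε, the result is a compact space Ω of diameter 1 with a probability measure μ.

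### 5.2. Verification of the conditions

Let $x\in S_j$. For $r\le2s_j$,
$$h_jr/(2s_j)\le\mu(B(x,r))\le p_jr/s_j.$$
For $2s_j<r\le1$, the ball consists of $S_\infty$ and the stars with $2s_l<r$. On the added circle, $\mu(B(x,r))\asymp r^2$. Since $h_j$ and $p_j$ are constant multiples of positive powers of $s_j$, there are $d,d'>0$ with $C^{-1}r^{d'}\le\mu(B(x,r))\le Cr^d$ for all $x$ and $r\le1$. This gives (1.3), and (1.4) with any $\delta>d'$.

Let $t\le1/4$. If $p_j\ge t$, then $\nu(t,\cdot)=s_j\min\{t/h_j,2\}$ on the leaves of $S_j$. Hence the stars contribute $G_q(t)$ to $F_{q\beta}(t)$, up to two errors.

- On the hubs of these stars, ν is at most twice the value on the leaves. A hub carries the fraction $h_j^{1-1/N}$ of its star's mass. As in (5.1), this error is $\mathcal O(t^{\alpha_q+a})$ for small $a>0$.
- Let $l$ be the last index with $p_l\ge t$. The later stars have total mass $p_l<2t$, and $\nu(t,\cdot)\le2s_l$ on them. This error is $\mathcal O(p_ls_l^{q\beta})=\mathcal O(t^{N\alpha_q})$.

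On the added circle, $\nu(t,\cdot)=\omega(t)$. Altogether, for some $a>0$,
$$F_\beta(t)=\tfrac12t^\alpha+\mathcal O(t^{\alpha+a}),\qquad F_{2\beta}(t)\asymp t^{2\alpha-1/N}.$$
So $\eta=2$, condition (1.5) holds with $b=1-1/N$, and (1.6), (1.7) hold for all $k\ge3$.

### 5.3. Inconsistency

Fix $k\ge1$ and $\Lambda\in\mathbb R$, and write $Z^{(l)}=nr_n^{(l)}$. We show that
$$W_n=n^{\alpha-1}\bigl(Z^{(k+1)}-\Lambda Z^{(k)}\bigr)$$
does not converge in probability to a constant.

Let $n=1/h_j$ and $j\to\infty$. Consider the event that

- the hub of $S_j$ holds exactly $k$ sample points, all in $[0,1/3]$; and
- at least a quarter of the $np_j-1$ leaves of $S_j$ hold exactly one sample point each.

The first requirement has probability tending to $e^{-1}3^{-k}/k!$. Given it, the expected fraction of leaves with exactly one point tends to $e^{-1}>1/4$. So the probability of the event stays bounded away from zero.

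On this event, add an independent point $\xi'$, uniform on the part $J=[1/3,2/3]$ of the hub. Each point outside the hub already has $k$ neighbors at least as near as $\xi'$. Hence $Z^{(k)}$ changes by $\mathcal O(s_j^\beta)$.

For each point alone in its leaf, the $(k+1)$st distance falls from $2s_j$ to at most $5s_j/3$. No other such distance grows, and the new term is $\mathcal O(s_j^\beta)$. Since $np_js_j^\beta=\varepsilon n^{1-\alpha}$ and $np_j\to\infty$, the quantity $Z^{(k+1)}-\Lambda Z^{(k)}$ falls by at least a fixed positive multiple of $n^{1-\alpha}$.

On the other hand, let $\mathcal B\subset\Omega^{n+1}$ be a symmetric Borel set, and let $n_J$ count the coordinates lying in $J$. Since $(n+1)\mu(J)\to1/3$, the Cauchy–Schwarz inequality gives
$$\mathsf P\{(\xi_1,\dots,\xi_n,\xi')\in\mathcal B\}=\frac1{(n+1)\mu(J)}\int_{\mathcal B}n_J\,d\mu^{n+1}\le C\sqrt{\mu^{n+1}(\mathcal B)}.$$
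So if $W_n$ tended to a constant in probability, $W_{n+1}$ computed from the enlarged sample would tend to the same constant. This contradicts the fall just found.

Take $\Lambda=0$. By (3.6), $n^\alpha\mathsf Er_n^{(k+1)}$ converges, so $n^{2\alpha}\mathsf Dr_n^{(k+1)}\not\to0$ for every $k\ge1$.

Finally, take $\Lambda=1+\alpha/k$. By (3.7),
$$W_n=\frac\beta k\,n^\alpha r_n^{(k)}\bigl(1/\eta_n^{(k)}-1/\eta\bigr).$$
The factor $n^\alpha r_n^{(k)}$ has bounded mean. Convergence of $\eta_n^{(k)}$ to η in probability would thus force $W_n\to0$ in probability, which is impossible. □
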